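\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{convention}{Convention}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\M{\mathsf{M}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\K{\mathcal{K}}
\def\one{\mathbf{1}}
\def\supp{\operatorname{supp}}
\def\nn#1{[\![\,#1\,]\!]}

\begin{document}

\title{Almost sure alignment of large flocks and the first absolute moment of delay geometric Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Cucker--Smale model with reaction delay and independent multiplicative noises. For identical agents and a constant communication rate, we prove that the almost sure exponential rate of the velocity spread converges, as the number of agents grows, to the growth rate of the first absolute moment of delay geometric Brownian motion. When the noiseless system is asymptotically stable, this gives a sharp critical noise level. It lies strictly above the mean square threshold, and their ratio tends to infinity as the delay tends to zero. We also find the asymptotic rate for unequal noise levels in a compact subset of $(0,\infty)$ and fixed weights given by a positive, continuous, symmetric kernel. For positive position-dependent rates we deduce a criterion that separates locally stable large flocks from those that almost surely cannot form. The borderline case is left open.
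\end{abstract}

\maketitle

\textbf{2020 MR Subject Classification}: 34K50, 37H15, 60H10, 92D50

\section{Introduction and main result}\label{sec:intro}

Delay geometric Brownian motion solves the It\^o equation
\begin{equation}\label{eq:gbm}
\d w(t)=-\lambda w(t-\tau)\,\d t+\sigma w(t-\tau)\,\d B(t),
\end{equation}
with $\lambda,\sigma,\tau>0$. It describes an individual who tries to correct a deviation, but reacts late and misjudges the size of the correction. Erban, Ha\v skovec and Sun \cite{EHS} built these two effects into the flocking model of Cucker and Smale \cite{CS}. With one scalar noise per agent, the positions and velocities $x_i,v_i\in\R^\nu$ obey
\begin{equation}\label{eq:cs}
\d x_i=v_i\,\d t,\qquad
\d v_i=\frac1N\sum_{j=1}^N\psi(|\widetilde x_i-\widetilde x_j|)\,(\widetilde v_j-\widetilde v_i)\,(\lambda\,\d t+\sigma_i\,\d B_i),\qquad i=1,\dots,N.
\end{equation}
Here $\psi$ is the communication rate, the $B_i$ are independent Brownian motions, and a tilde means evaluation at time $t-\tau$. Our aim is to identify the property of \eqref{eq:gbm} that decides whether a large group aligns with probability one.

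The literature on \eqref{eq:gbm} offers three candidates.
\begin{itemize}
\item The \emph{mean} is governed by
$\zeta(\lambda):=\max\{\operatorname{Re}z:\ z+\lambda e^{-z\tau}=0\}$,
which is negative exactly when $\lambda\tau<\pi/2$; see \cite{Smith}.
\item The \emph{mean square} was characterized by Appleby, Mao and Riedle \cite{AMR}. It tends to zero for all initial data exactly when $\sigma^2\int_0^\infty r^2\,\d t<1$, where $r$ is the fundamental solution of the noiseless equation. The integral is the stationary variance of the delayed Langevin equation, computed by K\"uchler and Mensch \cite{KM}. The condition thus reads
\begin{equation}\label{eq:ms}
\lambda\tau<\frac\pi2,\qquad \sigma^2<\sigma_{\rm ms}^2:=\frac{2\lambda\cos\lambda\tau}{1+\sin\lambda\tau}.
\end{equation}
Ha\v skovec \cite{H}, whose paper is our starting point, gave sufficient conditions for decay and for monotone decay of the mean square.
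\item The growth of a \emph{typical path} was studied for $\lambda=0$ by Mohammed and Scheutzow \cite{MS} and by Scheutzow \cite{Sch}.
\end{itemize}

We show that none of these gives the answer. For $\psi\equiv1$ and equal noise levels, the almost sure rate of \eqref{eq:cs} converges, as $N\to\infty$, to the growth rate of the \emph{first absolute moment} $\E|w(t)|$.

The mechanism is the following. An agent with a deviation of order one passes a random kick of order $1/N$ to every other agent. Suppose that \eqref{eq:gbm} grows by the factor $e^{at}$ with probability about $e^{-I(a)t}$. Within the time $t=\log N/I(a)$, some agent then amplifies its kick by $e^{at}$, and the cycle restarts. The net rate is $a-I(a)$, and its maximum over $a$ is the growth rate of $\E|w(t)|$.

The results known to us for models of the type \eqref{eq:cs} are sufficient conditions. A quadratic Lyapunov functional is used in \cite{EHS} to prove flocking for small noise and small delay. Ha, Wang, Wu and Zeng \cite{HWWZ} recently obtained almost sure flocking, also under smallness of both parameters. The closest precursor of our result is in the physics literature. Takeuchi, Chat\'e, Ginelli, Politi and Torcini \cite{TCGPT} argued, in a diffusion approximation, that the top Lyapunov exponent of many globally coupled chaotic units exceeds that of a single unit. In that approximation their value is the first moment exponent; see also \cite{VLP}. The selection of a critical moment also resembles the freezing of directed polymers \cite{DS}. We combine two familiar devices from disordered systems, fractional moments and a cavity construction, with Gaussian inequalities that rule out cancellations.

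Section \ref{sec:main} states the results and discusses their scope. Sections \ref{sec:single} and \ref{sec:critical} concern the scalar equation. Sections \ref{sec:upper} and \ref{sec:lower} prove matching bounds for large groups, and Section \ref{sec:nonlinear} treats position-dependent rates.

\section{Main results}\label{sec:main}

Initial data are deterministic and continuous on $[-\tau,0]$. The method of steps gives unique global solutions of \eqref{eq:gbm} and \eqref{eq:cs}. We measure alignment by the velocity spread
\[
V(t):=\max_{i,j}\ \max_{t-\tau\le s\le t}|v_i(s)-v_j(s)|.
\]
For a random vector $Y$, put $\M_p(Y):=(\E\|Y\|^p)^{1/p}$ if $p>0$, and $\M_0(Y):=\exp\E\log\|Y\|$. We first introduce the moment exponents of \eqref{eq:gbm}. Their counterparts without delay are classical \cite{Arnold}.

\begin{proposition}\label{prop:moments}
For $0\le p\le2$ and every nonzero initial datum of \eqref{eq:gbm}, the limit
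\[
\gamma_p=\gamma_p(\lambda,\sigma):=\lim_{t\to\infty}\frac1t\log\M_p(w(t))
\]
exists, is finite, and does not depend on the datum. It is continuous in $(p,\lambda,\sigma)$ and strictly increasing in $p$. Moreover, $\gamma_1$ is strictly increasing in $\sigma$, and $\gamma_1>\zeta(\lambda)$.
\end{proposition}

Our first theorem concerns identical agents.

\begin{theorem}\label{thm:equal}
Let $\psi\equiv1$ and $\sigma_i=\sigma>0$. For every $\eps>0$ there is $N_0$ such that, for all $N\ge N_0$ and every initial datum of \eqref{eq:cs} with $V(0)>0$, almost surely
\[
\gamma_1-\eps\le\liminf_{t\to\infty}\frac{\log V(t)}t\le\limsup_{t\to\infty}\frac{\log V(t)}t\le\gamma_1+\eps .
\]
\end{theorem}

Mean square methods cannot reach this rate. Let $\bar v$ be the average velocity. By variation of constants and the It\^o isometry, $\sum_i\E|v_i-\bar v|^2$ satisfies the renewal equation for the mean square of \eqref{eq:gbm}, with $\sigma^2$ replaced by $(1-1/N)\sigma^2$. The root mean square rate of the group therefore tends to $\gamma_2$, which is larger than $\gamma_1$. The next theorem shows how far apart the two thresholds are.

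\begin{theorem}\label{thm:critical}
\emph{(i)} If $\lambda\tau\ge\pi/2$, then $\gamma_1>0$ for all $\sigma>0$. If $\lambda\tau<\pi/2$, then there is $\sigma_c\in(\sigma_{\rm ms},\infty)$ such that $\gamma_1<0$ for $\sigma<\sigma_c$ and $\gamma_1>0$ for $\sigma>\sigma_c$.

\emph{(ii)} There are absolute constants $a_0,c_0,C_0>0$ such that, for $\lambda\tau\le a_0$,
\[
\frac{c_0}{\tau\log(1/(\lambda\tau))}\le\sigma_c^2\le\frac{C_0}{\tau\log(1/(\lambda\tau))}.
\]
If also $\sigma^2\tau\le a_0$, then $\gamma_0<0$.
\end{theorem}

In the setting of Theorem \ref{thm:equal}, all sufficiently large groups thus align exponentially fast if $\sigma<\sigma_c$, and their velocities separate exponentially fast if $\sigma>\sigma_c$. As $\tau\to0$ we have $\sigma_c\to\infty$, whereas $\sigma_{\rm ms}^2\to2\lambda$.

Group size alone can destroy alignment. For $N=2$, each component of $v_1-v_2$ solves \eqref{eq:gbm} with noise level $\sigma/\sqrt2$. If the corresponding $\gamma_0$ is negative, then so is $\gamma_p$ for small $p$, and the pair aligns almost surely. For small $\lambda\tau$ the range $\sigma_c^2<\sigma^2\le a_0/\tau$ is nonempty. In this range pairs align and large groups do not.

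Theorem \ref{thm:equal} is a special case of a result for heterogeneous groups. Let $\X$ be a compact metric space and let $\Psi:\X^2\to(0,1]$ be continuous and symmetric. Fix $0<\sigma_-\le\sigma_+$. For each $N$ in a sequence tending to infinity, choose points $x_1,\dots,x_N\in\X$ and noise levels $\sigma_i\in[\sigma_-,\sigma_+]$. We assume that $\frac1N\sum_i\delta_{x_i}$ converges weakly to a measure $\rho$, and consider the system with fixed weights
\begin{equation}\label{eq:lin}
\d v_i=\frac1N\sum_{j=1}^N\Psi(x_i,x_j)\,(\widetilde v_j-\widetilde v_i)\,(\lambda\,\d t+\sigma_i\,\d B_i).
\end{equation}
Put
\[
d_i:=\frac1N\sum_j\Psi(x_i,x_j),\qquad d(x):=\int\Psi(x,y)\,\rho(\d y),\qquad
L_\rho f(x):=\int\Psi(x,y)\,(f(x)-f(y))\,\rho(\d y),
\]
and note that $\max_i|d_i-d(x_i)|\to0$. Let $\Sigma_\rho$ be the union of $d(\supp\rho)$ and the spectrum of $L_\rho$ on the functions of mean zero in $L^2(\rho)$. We define a collective rate and an individual rate,
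\begin{equation}\label{eq:rates}
\zeta_\rho:=\max_{\mu\in\Sigma_\rho}\zeta(\lambda\mu),\qquad
\Gamma_N:=\max_{\emptyset\ne S\subset\{1,\dots,N\}}\ \min_{i\in S}\ \gamma_{\log|S|/\log N}(\lambda d_i,\sigma_id_i),
\end{equation}
and set $\Lambda_N:=\max\{\zeta_\rho,\Gamma_N\}$.

\begin{theorem}\label{thm:general}
Under these assumptions, for every $\eps>0$, all sufficiently large $N$, and every initial datum of \eqref{eq:lin} with $V(0)>0$, almost surely
\[
\Lambda_N-\eps\le\liminf_{t\to\infty}\frac{\log V(t)}t\le\limsup_{t\to\infty}\frac{\log V(t)}t\le\Lambda_N+\eps .
\]
\end{theorem}

Formula \eqref{eq:rates} says that a subgroup of $N^\alpha$ agents acts through its moment of order $\alpha$. Moments of order above one never enter. For example, let $\Psi\equiv1$ and $0\le\alpha<1$. Give $\lceil N^\alpha\rceil$ agents the noise level $\sigma'$, and the others the level $\sigma$. The limiting rate is then $\max\{\gamma_1(\lambda,\sigma),\gamma_\alpha(\lambda,\sigma')\}$.

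For equal noise levels $\sigma_i=\sigma$, define
\[
\Lambda(\rho):=\max\Big\{\zeta_\rho,\ \max_{x\in\supp\rho}\gamma_1\big(\lambda d(x),\sigma d(x)\big)\Big\}.
\]
Taking for $S$ the agents near a point of $\supp\rho$, and using Proposition \ref{prop:moments}, we obtain
\begin{equation}\label{eq:limit}
\liminf_{N\to\infty}\Lambda_N\ge\Lambda(\rho),\qquad\text{and}\qquad \Lambda_N\to\Lambda(\rho)\ \text{ if all }x_i\in\supp\rho.
\end{equation}
Our last theorem returns to the nonlinear model. Now $\X\subset\R^\nu$ is a closed ball and $\Psi(x,y)=\psi(|x-y|)$. The \emph{shape} of the group at time $t$ is the empirical measure of the positions relative to their average.

\begin{theorem}\label{thm:nonlinear}
Consider \eqref{eq:cs} with a continuous $\psi:[0,\infty)\to(0,1]$ and $\sigma_i=\sigma>0$.

\emph{(i)} Let $\Lambda(\rho)<0$, and let $x_1^*,\dots,x_N^*\in\supp\rho$ have empirical measures converging to $\rho$. For all sufficiently large $N$ and every $\eps>0$ there is $\delta>0$, depending also on $N$, with the following property. If
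\[
\max_{i,j}\big(|x_i-x_j-(x_i^*-x_j^*)|+|v_i-v_j|\big)\le\delta\qquad\text{on }[-\tau,0],
\]
then with probability at least $1-\eps$ this quantity stays below $\eps$ for all $t\ge0$ and $V(t)\to0$ exponentially.

\emph{(ii)} Let $\mathcal C$ be a weakly closed set of probability measures on $\X$ with $\Lambda(\rho)>0$ for all $\rho\in\mathcal C$. For all sufficiently large $N$ and every initial datum with $V(0)>0$,
\[
\P\big(V(t)\to0\text{ and the shape belongs to $\mathcal C$ for all large }t\big)=0.
\]
\end{theorem}

The usual rates $\psi(r)=(1+r^2)^{-k}$, $k>0$, are mixtures of Gaussians and hence positive definite. For such rates $\Sigma_\rho\subset(0,\max_{\supp\rho}d\,]$. Since $\gamma_1>\zeta$, the condition $\Lambda(\rho)<0$ then says precisely that $\E|w(t)|$ decays exponentially for each of the local parameters $(\lambda d(x),\sigma d(x))$, $x\in\supp\rho$.

We do not obtain a closed formula for $\gamma_1$ or a rate of convergence in $N$, and we do not decide the cases $\sigma=\sigma_c$ and $\Lambda(\rho)=0$.

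\begin{convention}
In the proofs we take $\tau=1$. This amounts to replacing $\lambda$, $\sigma_i$, $v_i$ by $\lambda\tau$, $\sigma_i\sqrt\tau$, $\tau v_i$, and multiplies all rates by $\tau$. The filtration of the noise is $(\F_t)$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.
\end{convention}

\section{A single agent: Proof of Proposition \ref{prop:moments}}\label{sec:single}

Let $H:=L^2([0,1],\d t+\delta_1)$. Its norm is $\|f\|^2=f(1)^2+\|f\|_{L^2}^2$, where $\|\cdot\|_{L^2}$ refers to Lebesgue measure. Put $Jf(t):=\int_0^tf$ and $R_\lambda f:=f(1)-\lambda Jf$. For $0\le t\le1$ write $X_n(t):=w(n-1+t)$ and $B^n(t):=B(n-1+t)-B(n-1)$. After a change of the sign of $B$, equation \eqref{eq:gbm} becomes
\begin{equation}\label{eq:step}
X_n=T_nX_{n-1},\qquad T_nf:=R_\lambda f-\sigma\int_0^{\,\cdot}f\,\d B^n .
\end{equation}
We allow any $X_0\in H$. We only use that $T_n$ is bounded from $H$ to $L^2(\Omega;H)$ and acts linearly on data independent of $B^n$.

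The operator $R_\lambda$ is compact, and its nonzero eigenvalues are the numbers $e^z$ with $z+\lambda e^{-z}=0$. Its spectral radius $e^{\zeta(\lambda)}$ is therefore continuous in $\lambda$. By compactness, for each $\delta>0$,
\begin{equation}\label{eq:det}
\|R_\lambda^n\|\le Ce^{n(\zeta(\lambda)+\delta)}\qquad\text{locally uniformly in }\lambda.
\end{equation}
For a root $z$ with $\operatorname{Re}z=\zeta(\lambda)$, define $\ell(f):=f(1)+z\int_0^1e^{z(1-t)}f(t)\,\d t$. Since $\ell(\one_{[t,1]})=e^{z(1-t)}$, we have
\begin{equation}\label{eq:ell}
\ell(R_\lambda f)=e^z\ell(f),\qquad \ell\Big(\int_0^{\,\cdot}f\,\d B\Big)=\int_0^1e^{z(1-t)}f(t)\,\d B(t).
\end{equation}

We need two Gaussian inequalities. The first is due to Carbery and Wright \cite[Theorem 8]{CW}. Let $Y\not\equiv0$ be a Hilbert space valued polynomial of degree at most $k$ in Gaussian variables, or an $L^2$ limit of such polynomials. Then
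\begin{equation}\label{eq:cw}
\P\big(\|Y\|\le\eps\,\M_2(Y)\big)\le Ck\,\eps^{1/k}.
\end{equation}
In particular, $\M_p(Y)\asymp\M_2(Y)$ for $0\le p\le2$, with constants depending only on $k$.

The second is Anderson's inequality \cite{And}: translating a centred Gaussian vector does not increase the probability that it lies in a given symmetric convex set. Let $\Phi$ be a solution map of one of our linear equations. Let $\xi$ be a centred Gaussian vector, independent of the pair formed by a random vector $Y$ and the noise in $\Phi$. Then, for every continuous norm,
\begin{equation}\label{eq:anderson}
|Y+\Phi\xi|\quad\text{stochastically dominates}\quad|\Phi\xi| .
\end{equation}
To see this, write $\xi=\sum g_kf_k$ with independent standard normal $g_k$ and $\sum\|f_k\|^2<\infty$. Then $\sum\|\Phi f_k\|^2<\infty$ almost surely. Hence $\Phi\xi=\sum g_k\Phi f_k$ is centred Gaussian conditionally on $Y$ and the noise in $\Phi$.

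\begin{lemma}\label{lem:moments}
There are real numbers $\gamma_p$ such that $\M_p(X_n)\asymp e^{n\gamma_p}\|X_0\|$. The constants are uniform in $n\ge0$, $X_0\in H$, $p\in[0,2]$, and $(\lambda,\sigma)$ in compact subsets of $(0,\infty)^2$.
\end{lemma}

\begin{proof}
For a vector $h_0$ and a square integrable function $h$ with values in a Hilbert space,
\begin{equation}\label{eq:iso}
\E\Big\|h_0-\int_0^1h\,(\lambda\,\d t+\sigma\,\d B)\Big\|^2
=\Big\|h_0-\lambda\int_0^1h\,\d t\Big\|^2+\sigma^2\int_0^1\|h\|^2\d t
\asymp\|h_0\|^2+\int_0^1\|h\|^2\d t.
\end{equation}
Let $\|X_0\|=1$. One application of \eqref{eq:iso} gives $\E X_1(t)^2\le C$ and $\E X_1(1)^2\ge c$. A second gives
\begin{equation}\label{eq:two}
\E X_2(t)^2\asymp1\qquad\text{for }0\le t\le1.
\end{equation}
By \eqref{eq:cw}, $\M_p(X_n)\asymp1$ for $n\le2$. For $n\ge3$ and $\Phi:=T_n\cdots T_4$, linearity gives
\[
X_n=X_2(1)\,\Phi\one_{[0,1]}-\int_0^1X_2(t)\,\Phi\one_{[t,1]}\,(\lambda\,\d t+\sigma\,\d B^3(t)).
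\]
Given $B^4,\dots,B^n$, this is a polynomial of degree at most three. By \eqref{eq:iso} and \eqref{eq:two}, its conditional second moment is comparable to
\[
\Xi_n^2:=\|\Phi\one_{[0,1]}\|^2+\int_0^1\|\Phi\one_{[t,1]}\|^2\,\d t.
\]
Applying \eqref{eq:cw} conditionally, we find $\M_p(X_n)\asymp\M_p(\Xi_n)$. The right-hand side does not depend on $X_0$.

Let $a_n$ and $b_n$ be the infimum and the supremum of $\M_p(X_n)$ over $\|X_0\|=1$. We have shown $b_n\le Ca_n$. By the Markov property, $(a_n)$ is supermultiplicative and $(b_n)$ is submultiplicative. They thus have a common exponential rate $\gamma_p$, and $a_n\le e^{n\gamma_p}\le b_n$.
\end{proof}

From \eqref{eq:two} and \eqref{eq:cw} we also obtain, for $\|X_0\|=1$,
\begin{equation}\label{eq:good}
\P\big(c\le\|X_2\|_{L^2}\le\|X_2\|\le C\big)\ge\tfrac12 .
\end{equation}

\textbf{Proof of Proposition \ref{prop:moments}.}
For $t\in[n+1,n+2]$, apply \eqref{eq:two} and \eqref{eq:cw} conditionally on $\F_n$. This gives $\M_p(w(t))\asymp\M_p(X_n)$, so the limit exists and equals the number $\gamma_p$ of Lemma \ref{lem:moments}.

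For fixed $n$ and $X_0\neq0$, the polynomial $X_n$ depends continuously in $L^2$ on $(\lambda,\sigma)$. By the uniform integrability supplied by \eqref{eq:cw}, $\frac1n\log\M_p(X_n)$ is continuous in $(p,\lambda,\sigma)$, including at $p=0$. These functions converge locally uniformly to $\gamma_p$, which is therefore continuous. Jensen's inequality shows that $\gamma_p$ is nondecreasing in $p$. It also gives $\E\|X_n\|\ge\|R_\lambda^nX_0\|$, whence $\gamma_1\ge\zeta(\lambda)$.

Suppose that $\gamma_p$ is not strictly increasing. Then $\gamma_p=\gamma_{p'}$ for some $0<p<p'\le2$. Let $\|X_0\|=1$ and $Z_n:=e^{-n\gamma_p}\|X_n\|$. Lemma \ref{lem:moments} and the Markov property give $\E Z_\vartheta^p\asymp1\asymp\E Z_\vartheta^{p'}$ for all bounded stopping times $\vartheta$. Now let $\vartheta$ be the exit time of $Z_n$ from $(1/K,K)$. On the event in \eqref{eq:good}, $X_3(1)$ is conditionally Gaussian with variance at least $c$. So in any three steps $Z_n$ grows by a factor $K^2$ with probability bounded below, and $\vartheta<\infty$ almost surely. The variables $Z^p_{\vartheta\wedge n}$ are uniformly integrable, hence
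\[
c\le\E Z_\vartheta^p\le K^{-p}+K^{p-p'}\,\E Z_\vartheta^{p'}\le K^{-p}+CK^{p-p'}.
\]
This is false for large $K$.

It remains to compare two noise levels $\sigma<\sigma'$. Write $\gamma_1=\gamma_1(\lambda,\sigma)$ and
\[
\mathcal N(f):=\limsup_{n\to\infty}e^{-n\gamma_1}\E\|T_n\cdots T_1f\|.
\]
By Lemma \ref{lem:moments}, $\mathcal N$ is an equivalent norm on $H$, and Fatou's lemma gives $\E\mathcal N(T_1f)\ge e^{\gamma_1}\mathcal N(f)$. One step $T_1'f$ with noise level $\sigma'$ has the law of $T_1f+\xi$. Here $\xi$ is an independent centred Gaussian vector, and $\xi(1)$ has variance $(\sigma'^2-\sigma^2)\|f\|_{L^2}^2$. Every norm satisfies
\begin{equation}\label{eq:sym}
\tfrac12\big(\mathcal N(y+\xi)+\mathcal N(y-\xi)\big)\ge\max\{\mathcal N(y),\mathcal N(\xi)\}.
\end{equation}
Consequently,
\[
\E\mathcal N(T_1'f)\ge e^{\gamma_1}\mathcal N(f)+\E\big(\mathcal N(\xi)-\mathcal N(T_1f)\big)_+ .
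\]
The last term is bounded away from zero when $c\le\|f\|_{L^2}\le\|f\|\le C$. By \eqref{eq:good}, the solution $X_n'$ with noise level $\sigma'$ therefore satisfies $\E\mathcal N(X_3')\ge(e^{3\gamma_1}+c)\mathcal N(X_0')$. Iteration gives $\gamma_1(\lambda,\sigma')>\gamma_1(\lambda,\sigma)\ge\zeta(\lambda)$.
\qed

\medskip
We shall also need a lower bound on the probability of unusually fast growth.

\begin{lemma}\label{lem:rare}
Fix $\alpha\in[0,1]$ and $\lambda_0,\sigma_0>0$, and put $\gamma:=\gamma_\alpha(\lambda_0,\sigma_0)$. There is $\kappa\ge0$ such that, for every $\delta>0$ and all large $n$,
\[
\P\big(\|X_n\|\ge e^{n(\gamma+\kappa-\delta)}\big)\ge e^{-n(\alpha\kappa+\delta)}.
\]
This holds uniformly in $\|X_0\|=1$ and in $(\lambda,\sigma)$ from a neighbourhood of $(\lambda_0,\sigma_0)$ that depends on $\delta$. If $\alpha=0$, then $\kappa=0$ and the probability tends uniformly to one.
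\end{lemma}

\begin{proof}
Let $\alpha>0$. The function $\varphi(p):=p\gamma_p(\lambda_0,\sigma_0)$ is convex and vanishes at zero. Put $\kappa:=\varphi'(\alpha-)-\gamma\ge0$. Let $p<\alpha$ be a point of differentiability of $\varphi$, and tilt $\P$ by $\|X_n\|^p$. Given $\delta'>0$, apply Markov's inequality and Lemma \ref{lem:moments} with the exponents $p\pm h$, for small $h$. This shows that $|\frac1n\log\|X_n\|-\varphi'(p)|\le\delta'$ with tilted probability tending to one. By continuity of the moment exponents, the same holds uniformly near $(\lambda_0,\sigma_0)$. Undoing the tilt, the event has probability at least $\exp(-n(p\varphi'(p)-\varphi(p)+2\delta'))$. Finally, $\varphi'(p)\to\gamma+\kappa$ and $p\varphi'(p)-\varphi(p)\to\alpha\kappa$ as $p\uparrow\alpha$.

For $\alpha=0$, put $Z_n:=e^{-n\gamma_0(\lambda,\sigma)}\|X_n\|$. Then $\E\log Z_n=O(1)$, while for small $p>0$
\[
\E(\log Z_n)_+\le p^{-1}\log(1+\E Z_n^p)\le n(\gamma_p-\gamma_0)+C/p.
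\]
Hence $\E|\log Z_n|=o(n)$ locally uniformly in the parameters, and the claim follows.
\end{proof}

\section{Critical noise level: Proof of Theorem \ref{thm:critical}}\label{sec:critical}

Let $z$ and $\ell$ be as in \eqref{eq:ell}. The root $z$ is bounded for $\lambda\le\pi/2$. For $\lambda\le1/e$ it is real, with $-e\lambda\le z\le-\lambda$. All constants in this section are absolute.

\begin{lemma}\label{lem:below}
Let $g$ be a standard normal variable. For $\lambda\le\pi/2$ and all $\sigma>0$,
\[
\gamma_1\ge\zeta(\lambda)+\tfrac12\log\E\max\{1,c\sigma|g|\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ell}, $m_n:=e^{-nz}\ell(X_n)$ is a martingale. Given $\F_n$, its next increment is a centred Gaussian variable, possibly complex, whose modulus stochastically dominates $c\sigma\|X_n\|_{L^2}|g|$. Let $|m_0|=1$, and take $g$ independent of the noise. Then \eqref{eq:sym} and Jensen's inequality give
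\[
\E|m_{n+1}|\ge\E\max\{|m_n|,\,c\sigma\|X_n\|_{L^2}|g|\}\ge\E\max\{1,\,c\sigma|g|\,\E\|X_n\|_{L^2}\}.
\]
If $\|X_0\|_{L^2}$ is below a small constant, then $|X_0(1)|\ge1/2$, and so $\E\|X_1\|_{L^2}\ge\|R_\lambda X_0\|_{L^2}\ge1/4$. Thus $\E\|X_n\|_{L^2}\ge c$ for $n=0$ or for $n=1$. By homogeneity, $\E|m_2|\ge|m_0|\,\E\max\{1,c\sigma|g|\}$ for every $X_0$. Iteration proves the lemma.
\end{proof}

\begin{lemma}\label{lem:above}
If $\lambda$ and $\sigma$ are sufficiently small, then $e^{\gamma_1}\le e^{-\lambda}+Ce^{-c/\sigma^2}$ and $\gamma_0<0$.
\end{lemma}

\begin{proof}
The function $f_0(t):=e^{z(t-1)}/(1+z)$ satisfies $f_0\ge1$, $\ell(f_0)=1$ and $R_\lambda f_0=e^zf_0$. Write $f=\ell(f)f_0+f^\perp$, and use the equivalent norm
\[
\mathcal N(f):=\max\{|\ell(f)|,\,4\|f^\perp\|\}.
\]
Since $\ell(f^\perp)=0$, we have $|f^\perp(1)|\le C\lambda\|f^\perp\|$, and hence $\|R_\lambda f^\perp\|\le C\lambda\|f^\perp\|$.

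Let $\mathcal N(f)=1$, and assume without loss of generality that $m:=\ell(f)\ge0$. Then $T_1f=e^zmf_0+R_\lambda f^\perp+\xi$, where $\xi$ is centred Gaussian with $\E\|\xi\|^2\le C\sigma^2$. If $m\le1/2$, then
\[
\E\mathcal N(T_1f)\le\tfrac12+C(\lambda+\sigma)\le\tfrac34 .
\]
If $m>1/2$, put $m':=e^zm+\ell(\xi)$. We have $\mathcal N(T_1f)=m'\le2$ unless $\|\xi\|\ge c$, an event of probability at most $Ce^{-c/\sigma^2}$. In both cases, therefore, $\E\mathcal N(T_1f)\le e^{-\lambda}+Ce^{-c/\sigma^2}$. Iteration gives the bound on $\gamma_1$.

When $m>1/2$ we also have $\|f\|_{L^2}\ge1/4$, so $m'$ has variance at least $c\sigma^2$. The inequality $\log x\le x-1-c(x-1)^2\one_{\{x\le2\}}$ then yields
\[
\E\log\mathcal N(T_1f)\le Ce^{-c/\sigma^2}-c\sigma^2 .
\]
When $m\le1/2$, the left-hand side is at most $\log(3/4)$. Both bounds are negative for small $\sigma$, so $\gamma_0<0$.
\end{proof}

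\textbf{Proof of Theorem \ref{thm:critical}.}
For $\lambda\ge\pi/2$ we have $\gamma_1>\zeta(\lambda)\ge0$. Let $\lambda<\pi/2$. By \eqref{eq:ms} and continuity, $\gamma_2\le0$ at $\sigma=\sigma_{\rm ms}$, so $\gamma_1<0$ there. Lemma \ref{lem:below} gives $\gamma_1\to\infty$ as $\sigma\to\infty$. Since $\gamma_1$ is continuous and strictly increasing in $\sigma$, this proves (i).

Now let $\lambda$ be small. If $\sigma^2\log(1/\lambda)$ is a sufficiently small constant, Lemma \ref{lem:above} gives $e^{\gamma_1}\le e^{-\lambda}+C\lambda^2<1$. On the other hand, $\E\max\{1,c\sigma|g|\}\ge1+ce^{-C/\sigma^2}$. So if $\sigma^2\log(1/\lambda)$ is a sufficiently large constant, Lemma \ref{lem:below} gives $\gamma_1\ge-e\lambda+c\sqrt\lambda>0$. The assertion about $\gamma_0$ is part of Lemma \ref{lem:above}.
\qed

\section{Large groups: the upper bound}\label{sec:upper}

We work under the assumptions of Theorem \ref{thm:general}. All components of the velocities solve the same linear system, so we may take $\nu=1$. Put
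\[
\psi_-:=\min\Psi,\qquad A_{ij}:=\Psi(x_i,x_j)/N,\qquad D:=\operatorname{diag}(d_i),\qquad L:=D-A,
\]
and let $\one\in\R^N$ be the vector of ones. We have $L\one=0$ and $\langle Ly,y\rangle=\frac12\sum A_{ij}(y_i-y_j)^2$. Hence the spectrum of $L$ on $\one^\perp$ lies in $[\psi_-,1]$. For fixed $N$, the size of $u:=Lv$ is thus comparable to the velocity spread, and
\begin{equation}\label{eq:u}
\d u_i=-\sum_jL_{ij}\,\widetilde u_j\,(\lambda\,\d t+\sigma_j\,\d B_j).
\end{equation}
Let $U_i(n)\in H$ be the segment of $u_i$ on $[n-1,n]$. A \emph{state} is an element $U\in H^N$ with $\sum_iU_i=0$. For any $U\in H^N$ we write
\[
|U|:=\max_i\|U_i\|,\qquad |U|_{S,p}:=\Big(\sum_{i\in S}\|U_i\|^p\Big)^{1/p}.
\]
This section and the next prove the following estimates.

\begin{proposition}\label{prop:block}
For every $\eps>0$ and all large $N$ there are $q\in(0,1]$, $C_N<\infty$ and an integer $n_N\ge1$ such that, for every deterministic initial state with $|U(0)|=1$,
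\begin{align}
\E|U(n)|^q&\le C_N\,e^{q(\Lambda_N+\eps)n}\qquad\text{for all }n\ge0,\label{eq:U}\\
\E\log|U(n_N)|&\ge(\Lambda_N-\eps)\,n_N.\label{eq:L}
\end{align}
\end{proposition}

It suffices to show that every subsequence has a further subsequence along which these bounds hold. We may therefore assume $\Gamma_N\to\Gamma$, and we put $\Lambda:=\max\{\zeta_\rho,\Gamma\}$. Fix $\Gamma'$ and $\beta$ with
\[
\Gamma<\Gamma'<\beta,\qquad\Lambda<\beta .
\]
Constants may depend on these numbers, but not on $N$ unless we say so.

Abbreviate $\gamma^i_p:=\gamma_p(\lambda d_i,\sigma_id_i)$. The parameters here range over a fixed compact subset of $(0,\infty)^2$. Call a pair $(S,p)$ \emph{admissible} if $0<p\le2$ and $\gamma_p^i\le\Gamma'$ for all $i\in S$.

\begin{lemma}\label{lem:groups}
There are $M$, $b>0$ and $p_1,\dots,p_M$, independent of $N$ and $\beta$, with the following property. For large $N$ the agents can be partitioned into sets $S_1,\dots,S_M$ such that each $(S_k,p_k)$ is admissible and $|S_k|^{1/p_k}\le N^{1-b}$.
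\end{lemma}

\begin{proof}
Choose $M\ge3$ and $h:=1/(M-1)$ so that changing $p$ by $2h$ changes each $\gamma_p^i$ by less than $(\Gamma'-\Gamma)/2$. Singletons in \eqref{eq:rates} show that $\gamma_0^i\le\Gamma_N$. Put $i$ into $S_k$ if $k$ is the largest index in $\{1,\dots,M\}$ with $\gamma^i_{(k-1)h}\le\Gamma_N$. Then $(S_k,p_k)$ is admissible for $p_k:=(k+1)h$ and large $N$.

For $k<M$ we have $\gamma^i_{kh}>\Gamma_N$ on $S_k$, so \eqref{eq:rates} forces $|S_k|\le N^{kh}$. For $k=M$ this bound is trivial. We can thus take $b:=1/(M+1)$.
\end{proof}

An agent with an atypical $d_j$ may grow faster in the mean than it does along typical paths. We set such agents apart:
\[
\mathcal E:=\{j:\ \zeta(\lambda d_j)>\Gamma'\},\qquad\mathcal T:=\{1,\dots,N\}\setminus\mathcal E.
\]
Since $\gamma_1^j\ge\zeta(\lambda d_j)$,
\begin{equation}\label{eq:exc}
\text{if $(S,p)$ is admissible and $S\cap\mathcal E\neq\emptyset$, then $p<1$.}
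\end{equation}
Lemma \ref{lem:groups} now gives $|\mathcal E|\le MN^{1-b}=o(N)$.

Fix $\mu_*\in d(\supp\rho)$ and put $A'_{ij}:=A_{ij}-\mu_*/N$. Then $|A'_{ij}|\le1/N$, and $A'$ agrees with $A$ on states. The matrix $D-A'$ is obtained from $L$ by moving the zero eigenvalue to $\mu_*$. Let $Q$ be its $\mathcal T\times\mathcal T$ block. This is a symmetric matrix with spectrum in $[\psi_-,1]$.

\begin{lemma}\label{lem:spectrum}
\emph{(i)} Suppose that eigenvalues $\mu_N$ of $Q$ converge along a subsequence to $\mu$, with $\zeta(\lambda\mu)>\Gamma'$. Then $\mu\in\Sigma_\rho$, and the corresponding eigenvectors, normalized by $\sum\chi_j^2=N$, satisfy $\max_j|\chi_j|\le C$.

\emph{(ii)} Every $\mu\in\Sigma_\rho\setminus d(\supp\rho)$ is a limit of eigenvalues of $Q$.
\end{lemma}

\begin{proof}
(i) By continuity of $\zeta$, we have $|d_j-\mu_N|\ge c$ for $j\in\mathcal T$ and large $N$. The eigenvalue equation reads
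\[
(d_j-\mu_N)\chi_j=g_N(x_j),\qquad g_N(x):=\frac1N\sum_{k\in\mathcal T}(\Psi(x,x_k)-\mu_*)\chi_k .
\]
The functions $g_N$ are bounded by one, which gives the bound on $\chi$. They are also equicontinuous, so a subsequence converges uniformly to some $g$. The closed set $\{|d-\mu|\ge c/2\}$ contains all $x_j$ with $j\in\mathcal T$, and hence contains $\supp\rho$. Passing to the limit, $g/(d-\mu)$ is a normalized eigenfunction, with eigenvalue $\mu$, of the operator $f\mapsto L_\rho f+\mu_*\int f\,\d\rho$. The spectrum of this operator lies in $\Sigma_\rho$.

(ii) The point $\mu$ belongs to the spectrum of the same operator. Take continuous approximate eigenfunctions and evaluate them at the points $x_j$, $j\in\mathcal T$. By weak convergence, this gives approximate eigenvectors of the symmetric matrix $Q$.
\end{proof}

Next we view each agent as a delay geometric Brownian motion driven by a mean field $F$. Let $T_{i,n}$ be the step \eqref{eq:step} with parameters $(\lambda d_i,\sigma_id_i)$ and noise $B_i$. Put
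\[
\xi_j(n):=\sigma_j\int_0^{\,\cdot}U_j(n-1)\,\d B_j^n .
\]
Then \eqref{eq:u} is equivalent to
\begin{equation}\label{eq:driven}
U_i(n)=T_{i,n}U_i(n-1)+F_i(n),\qquad n\ge1,
\end{equation}
with $F(n):=\lambda A'JU(n-1)+A\xi(n)$. Matrices act on the index of the agent, and $J$ acts on each component.

\begin{lemma}\label{lem:field}
For large $N$, the mean field has the representation $F=K^0U(0)+\K_{\{1,\dots,N\}}U$, where
\begin{equation}\label{eq:K}
(\K_SU)_i(n):=\sum_{m=1}^n\Big(\sum_{j\in S}K^1_{ij}(n-m)\,\xi_j(m)+\sum_{j\in S\cap\mathcal E}K^2_{ij}(n-m)\,U_j(m-1)\Big).
\end{equation}
The entries of $K^0(n)$, $K^1(n)$, $K^2(n)$ are deterministic operators on $H$ of norm at most $CN^{-1}e^{\beta'n}$, for some $\beta'<\beta$.
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the coordinates in $\mathcal T$. On $H^{\mathcal T}$, define $(\mathcal Rf)_i:=f_i(1)-\lambda(QJf)_i$. Then
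\begin{equation}\label{eq:PU}
PU(n)=\mathcal R\,PU(n-1)+P\big(\lambda A'J(I-P)U(n-1)-L\xi(n)\big).
\end{equation}
Iterate this identity and insert the result in the definition of $F$. We obtain the representation with $K^1(0)=A$, $K^2(0)=\lambda A'J$ and, for $n\ge1$,
\[
K^0(n)=\lambda A'J\mathcal R^{n-1}P,\qquad K^1(n)=-K^0(n)L,\qquad K^2(n)=\lambda K^0(n)A'J.
\]
The columns of $L$ and $A'$ have bounded $\ell^1$ norms, so it is enough to estimate $K^0$.

Choose $\max\{\Gamma',\Lambda\}<\beta''<\beta'<\beta$. Diagonalizing $Q$ and using Lemma \ref{lem:spectrum}(i) and \eqref{eq:det}, we get $\|\mathcal R^n\|\le Ce^{\beta''n}$ on $\ell^2(\mathcal T;H)$. The same bound holds for $R^n_{\lambda d_j}$ when $j\in\mathcal T$. For the coordinate vector $e_j$ and $f\in H$,
\[
\mathcal R^n(e_jf)=e_jR^n_{\lambda d_j}f+\lambda\sum_{m=0}^{n-1}\mathcal R^{n-1-m}PA'J\big(e_jR^m_{\lambda d_j}f\big).
\]
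The rows and columns of $A'$ have $\ell^2$ norm at most $N^{-1/2}$. The sum therefore has $\ell^2$ norm at most $CN^{-1/2}e^{\beta'n}\|f\|$. Applying a row of $A'$ gains another factor $N^{-1/2}$ for the sum, and a factor $N^{-1}$ for the first term.
\end{proof}

Fix $0<q\le\min\{1,p_1,\dots,p_M\}$. For a sequence of nonnegative random variables, put
\[
\nn{Y}:=\Big(\sum_ne^{-q\beta n}\,\E\,Y(n)^q\Big)^{1/q}.
\]

\begin{lemma}\label{lem:gain}
Let $U$ and $F$ be any adapted square integrable sequences in $H^N$ that satisfy \eqref{eq:driven}, with $U(0)$ deterministic. For admissible $(S,p)$ with $p\ge q$,
\begin{align}
\nn{|U|_{S,p}}&\le C\,|U(0)|_{S,p}+C\,|S|^{1/p}\,\nn{|F|},\label{eq:E1}\\
\nn{|\K_SU|}&\le C\,\frac{\sqrt{\log N}}N\,\nn{|U|_{S,p}}.\label{eq:E2}
\end{align}
Suppose in addition that $F=G+\K_{S'}U$ for some set $S'$ of agents and some adapted $G$. Then, for large $N$,
\begin{equation}\label{eq:E3}
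\nn{|F|}\le C\,\nn{|G|}+C\,\frac{\sqrt{\log N}}N\sum_{k=1}^M|U(0)|_{S_k,p_k}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Phi_i(n,m):=T_{i,n}\cdots T_{i,m+1}$. Then
\begin{equation}\label{eq:duhamel}
U_i(n)=\Phi_i(n,0)U_i(0)+\sum_{m=1}^n\Phi_i(n,m)F_i(m).
\end{equation}
Jensen's inequality and Lemma \ref{lem:moments} give
\[
\E\Big[\big|(\Phi_i(n,m)F_i(m))_i\big|_{S,p}^q\,\Big|\,\F_m\Big]\le Ce^{q\Gamma'(n-m)}\,|F(m)|_{S,p}^q,
\]
and similarly for the initial term. The function $|\cdot|_{S,p}^q$ is subadditive, and $|F|_{S,p}\le|S|^{1/p}|F|$. Summation over $m$ and $n$ yields \eqref{eq:E1}, because $\Gamma'<\beta$.

Given $\F_{m-1}$, the vector $\sum_{j\in S}K^1_{ij}(n-m)\xi_j(m)$ is centred Gaussian. Its root mean square is at most $CN^{-1}e^{\beta'(n-m)}|U(m-1)|_{S,2}$. The maximum over $i$ costs a factor $C\sqrt{\log N}$ in conditional expectation, and $|\cdot|_{S,2}\le|\cdot|_{S,p}$. The second sum in \eqref{eq:K} is at most $CN^{-1}e^{\beta'(n-m)}|U(m-1)|_{S\cap\mathcal E,1}$, and $|\cdot|_{S\cap\mathcal E,1}\le|\cdot|_{S,p}$ by \eqref{eq:exc}. Summing the $q$-th powers yields \eqref{eq:E2}.

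Finally, apply both estimates to the sets $S'\cap S_k$. By Lemma \ref{lem:groups}, this gives \eqref{eq:E3} with the additional term $CN^{-b}\sqrt{\log N}\,\nn{|F|}$ on the right. All estimates remain valid when the sums defining $\nn{\cdot}$ are cut off at a finite time. The additional term is then finite and can be absorbed for large $N$. We remove the cutoff afterwards.
\end{proof}

\textbf{Proof of \eqref{eq:U}.}
Take $\beta:=\Lambda+\eps/2$ and $G:=K^0U(0)$. Lemma \ref{lem:field} and \eqref{eq:E3} give $\nn{|F|}\le C$. Applying \eqref{eq:E1} to each $S_k$, we get $\nn{|U|}\le CN$. This implies \eqref{eq:U}.
\qed

\section{The lower bound: Proof of Theorems \ref{thm:equal} and \ref{thm:general}}\label{sec:lower}

We keep the setting of Section \ref{sec:upper}. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$, uniformly over the initial states under consideration. We first reduce an arbitrary initial state to the kick produced by a single agent.

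\begin{lemma}\label{lem:seed}
Let $|U(0)|=1$. There is an index $j$ such that
\begin{equation}\label{eq:ball}
\P(|u_j(1)|\le\eps)\le C\eps\qquad\text{for all }\eps>0,
\end{equation}
and such that $f:=\xi_j(3)$ satisfies, with high probability,
\begin{equation}\label{eq:f}
(\log N)^{-1}\le\|f\|_{L^2}\le\|f\|\le\log N.
\end{equation}
Moreover, $|U(n+3)|$ stochastically dominates the norm at time $n$ of the solution started from $(L_{ij}f)_i$ and driven by independent noise.
\end{lemma}

\begin{proof}
Since $L_{ii}\ge\psi_-/2$, the Gaussian variable $u_i(1)$ has variance at least $c\|U_i(0)\|^2_{L^2}$. Its mean differs from $u_i(0)$ by at most $2\lambda\max_k\|U_k(0)\|_{L^2}$. Hence $\E u_j(1)^2\ge c$ for some $j$, and \eqref{eq:ball} follows.

The rows of $L$ have $\ell^1$ norm at most two. Therefore $\E u_i(t)^2\le C$ for all $i$ and $t\in[0,2]$, and $\E(u_j(t)-u_j(1))^2\le C(t-1)$ for $t\in[1,2]$. So $\E u_j(t)^2\ge c$ on an interval $[1,1+c]$. It follows that $c\le\E\|f\|_{L^2}^2\le\E\|f\|^2\le C$. As $f$ has degree at most three, \eqref{eq:cw} gives \eqref{eq:f}.

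Given $\F_2$, the state $U(3)$ is the sum of the centred Gaussian vector $-(L_{ij}f)_i$ and an independent vector. The last claim is thus a case of \eqref{eq:anderson}.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $\eta>0$. Along a subsequence there are integers $n=n(N)\to\infty$ with the following property. For every $j$ and every deterministic $f$ satisfying \eqref{eq:f}, the solution with $U(0)=(L_{ij}f)_i$ satisfies $|U(n)|\ge e^{n(\Lambda-2\eta)}$ with high probability.
\end{lemma}

\begin{proof}
We take $\beta:=\Lambda+\delta$, where $\delta>0$ will be chosen small. By Markov's inequality,
\begin{equation}\label{eq:markov}
Y(n)\le e^{\beta n}\,\nn{Y}\log N\qquad\text{with high probability.}
\end{equation}

\emph{Case 1: $\Lambda=\Gamma$.} Choose any $\Gamma'\in(\Lambda,\beta)$. Let $S^*$ attain the maximum in \eqref{eq:rates}. Along a subsequence, $|S^*|=N^{\alpha+o(1)}$ for some $\alpha\in[0,1]$. Divide the parameter set into $O(\log^2N)$ cells of diameter at most $1/\log N$, and keep only the members of $S^*$ in the most populated cell. This does not change $\alpha$. Along a further subsequence, the parameters $(\lambda d_i,\sigma_id_i)$, $i\in S^*$, converge uniformly to a point $(\lambda_0,\sigma_0)$. Continuity of the moment exponents gives $\gamma_\alpha(\lambda_0,\sigma_0)\ge\Gamma$. The reverse inequality follows by using the reduced set in \eqref{eq:rates}. Thus $\gamma_\alpha(\lambda_0,\sigma_0)=\Lambda$.

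Let $\kappa$ be given by Lemma \ref{lem:rare}, and put
\[
n:=\lfloor\log N/(\kappa+\eta)\rfloor .
\]
We select an admissible pair $(S,p)$ as follows.
\begin{itemize}
\item If $\alpha>0$, let $S\subset S^*\setminus\{j\}$ have $\lceil e^{n(\alpha\kappa+2\delta)}\rceil$ elements, and let $p:=\alpha$. This is possible if $2\delta<\alpha\eta$.
\item If $\alpha=0$, let $S$ consist of one element of $S^*$, and choose $p>0$ with $\gamma_p(\lambda_0,\sigma_0)<\Gamma'$.
\end{itemize}
We decrease $q$, if necessary, so that $q\le p$. In both cases $|S|^{1/p}\le e^{n(\kappa+O(\delta))}$, where the implied constant depends only on $\alpha$. Put $\omega:=\max_{i\in S}|L_{ij}|$. Then $\omega\ge\psi_-/N$, and $|L_{ij}|\ge\psi_-\omega$ for all $i\in S$.

Now remove the contribution of $S$ to the sum in Lemma \ref{lem:field}. That is, define $(\widehat U,\widehat F)$ recursively by \eqref{eq:driven} and
\[
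\widehat U(0)=U(0),\qquad\widehat F=K^0U(0)+\K_{S^c}\widehat U .
\]
The field $\widehat F$ depends only on the noises $B_k$ with $k\notin S$. Given these, the processes $\widehat U_i$, $i\in S$, are independent.

In the formula \eqref{eq:duhamel} for $\widehat U_i(n)$, $i\in S$, the noise $B_i^1$ enters only through the term $-\Phi_i(n,1)\,d_i\xi_i(1)$. By \eqref{eq:anderson}, $\|\widehat U_i(n)\|$ conditionally dominates the norm of that term. By \eqref{eq:f}, $\|d_i\xi_i(1)\|\ge\omega(\log N)^{-2}$ with high probability. Apply Lemma \ref{lem:rare} to the remaining $n-1$ steps. For $\alpha>0$, each $i\in S$ satisfies
\begin{equation}\label{eq:main}
\|\widehat U_i(n)\|\ge\omega\,e^{n(\Lambda+\kappa-2\delta)}
\end{equation}
with conditional probability at least $\frac12e^{-n(\alpha\kappa+\delta)}$. By independence and the choice of $|S|$, \eqref{eq:main} holds for some $i\in S$ with high probability. For $\alpha=0$ the same conclusion follows from the last sentence of Lemma \ref{lem:rare}.

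It remains to restore the feedback. Since $|L_{ij}|\le1/N$ for $i\neq j$, we have
\[
\nn{|K^0U(0)|}\le C\|f\|/N,\qquad|U(0)|_{S_k,p_k}\le C\|f\|.
\]
Estimates \eqref{eq:E3} and \eqref{eq:E1} give, in turn,
\[
\nn{|\widehat F|}\le C\,\frac{\sqrt{\log N}}N\,\|f\|,\qquad
\nn{|\widehat U|_{S,p}}\le C\,\omega\,|S|^{1/p}\sqrt{\log N}\,\|f\|.
\]
The difference $(U-\widehat U,F-\widehat F)$ satisfies \eqref{eq:driven} with zero initial value, and
\[
F-\widehat F=\K_S\widehat U+\K_{\{1,\dots,N\}}(U-\widehat U).
\]
Apply \eqref{eq:E2} to the source $G=\K_S\widehat U$, then \eqref{eq:E3}, and then \eqref{eq:E1}. The result is
\[
\nn{|U-\widehat U|_{S,p}}\le C\,\omega\,|S|^{2/p}\,\frac{\log N}N\,\|f\|.
\]
Since $N\ge e^{n(\kappa+\eta)}$, it follows from \eqref{eq:markov} that, with high probability,
\[
\max_{i\in S}\|U_i(n)-\widehat U_i(n)\|\le\omega\,e^{n(\Lambda+\kappa-\eta+O(\delta))}.
\]
For small $\delta$ this is negligible compared with \eqref{eq:main}. Hence, with high probability,
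\[
|U(n)|\ge cN^{-1}e^{n(\Lambda+\kappa-2\delta)}\ge e^{n(\Lambda-2\eta)}.
\]

\emph{Case 2: $\Lambda=\zeta_\rho>\Gamma$.} Fix $\Gamma'\in(\Gamma,\Lambda)$. The number $b$ of Lemma \ref{lem:groups} then does not depend on $\delta$. Let $\mu\in\Sigma_\rho$ satisfy $\zeta(\lambda\mu)=\Lambda$. For $x\in\supp\rho$, use the agents near $x$ in \eqref{eq:rates}. Since $\gamma_1\ge\zeta$, this gives $\zeta(\lambda d(x))\le\Gamma$. Hence $\mu\notin d(\supp\rho)$, and in particular $\mu\ne\mu_*$.

Lemma \ref{lem:spectrum} provides eigenvalues $\mu_N\to\mu$ of $Q$ and uniformly bounded eigenvectors $\chi$ with $\sum\chi_i^2=N$. Extend $\chi$ by zero to $\mathcal E$. As $Q\one=\mu_*\one+o(1)$ entrywise, the average $\bar\chi$ tends to zero. Put $y:=\chi-\bar\chi\one$.

Let $f':=\int_0^{\,\cdot}f\,\d B$ for an independent Brownian motion $B$. The covariance of the Gaussian vector $U(1)$ is the tensor product of the covariance of $f'$ and the matrix
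\[
L\operatorname{diag}(\sigma_k^2L_{kj}^2)\,L\ \ge\ cN^{-2}L^2\ \ge\ cN^{-3}yy^{\top}.
\]
So $U(1)$ has the law of $cN^{-3/2}(y_if')_i$ plus an independent vector. By \eqref{eq:anderson}, we may restart from $U(0)=(y_if')_i$, at the cost of one step and a factor $cN^{-3/2}$.

Let $\ell$ be the functional in \eqref{eq:ell} for the parameter $\lambda\mu_N$. By \eqref{eq:ell} and \eqref{eq:f}, with high probability $|\ell(f')|\ge(\log N)^{-2}$ and $\|f'\|\le(\log N)^2$. We condition on such an $f'$. Lemma \ref{lem:gain} gives $\nn{|F|}\le C\|f'\|$, and then $\nn{|U|_{S_k,p_k}}\le CN^{1-b}\|f'\|$.Put $Z(n):=\frac1N\sum_i\chi_iU_i(n)$, so that $Z(0)=(1-\bar\chi^2)f'$. By \eqref{eq:PU},
\[
Z(n)=R_{\lambda\mu_N}Z(n-1)-\frac1N\sum_k(L\chi)_k\,\xi_k(n)+\frac\lambda N\sum_{k\in\mathcal E}(A'\chi)_k\,JU_k(n-1).
\]
The vectors $L\chi$ and $A'\chi$ have bounded entries. By \eqref{eq:det}, the error $W(n):=Z(n)-R^n_{\lambda\mu_N}Z(0)$ therefore has the form \eqref{eq:K}, with the same bounds on the kernels. The proof of \eqref{eq:E2} yields
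\[
\nn{\|W\|}\le CN^{-b}\sqrt{\log N}\,\|f'\|.
\]
Take $n:=\lfloor\log N/\eta\rfloor$ and $\delta<b\eta$. By \eqref{eq:markov}, $\|W(n)\|\le e^{n(\Lambda+\delta-b\eta+o(1))}$ with high probability. On the other hand, \eqref{eq:ell} gives $\|R^n_{\lambda\mu_N}Z(0)\|\ge e^{n(\Lambda-o(1))}$. Hence $|U(n)|\ge\|Z(n)\|\ge e^{n(\Lambda-o(1))}$. The factor lost at the restart is $e^{-n(3\eta/2+o(1))}$, so the original solution satisfies the claim at time $n+1$.
\end{proof}

\textbf{Proof of \eqref{eq:L}.}
Take $\eta:=\eps/4$ and $n_N:=n+3$, with $n$ from Lemma \ref{lem:cycle}. By Lemmas \ref{lem:seed} and \ref{lem:cycle}, $\log|U(n_N)|\ge(\Lambda-\eps/2)n$ with high probability. By \eqref{eq:ball} and the Markov property, the negative parts of the increments of $\log|U(m)|$ are bounded in $L^2$, uniformly in $m$ and $N$. Thus $\E(\log|U(n_N)|)_-^2\le Cn_N^2$. By the Cauchy--Schwarz inequality, the exceptional event costs only $o(n_N)$ in expectation. This completes the proof of Proposition \ref{prop:block}.
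\qed

\medskip
\textbf{Proof of Theorem \ref{thm:general}.}
Fix a large $N$; constants may now depend on it. Doob's inequality and \eqref{eq:U} give
\[
\E\max_i\max_{[n,n+1]}|u_i|^q\le C\,\E|U(n)|^q\le Ce^{q(\Lambda_N+\eps)n}.
\]
The upper bound follows by the Borel--Cantelli lemma.

By \eqref{eq:ball} and the It\^o isometry, the increments of $\log|U(n)|$ have bounded conditional second moments. In particular, they are $o(n)$ almost surely. Over blocks of length $n_N$, their conditional means are bounded below by \eqref{eq:L}. The strong law for martingales gives $\liminf\frac1n\log|U(n)|\ge\Lambda_N-\eps$. Using \eqref{eq:ball} and the Borel--Cantelli lemma again, we get $\max_i|u_i(n+1)|\ge n^{-2}|U(n)|$ for all large $n$. Every interval $[t-1,t]$ contains an integer, so the lower bound for $V(t)$ follows.
\qed

\medskip
\textbf{Proof of Theorem \ref{thm:equal}.}
Apply Theorem \ref{thm:general} with $\X$ a single point and $\Psi=1$. Then $\Sigma_\rho=\{1\}$, and $\Gamma_N=\gamma_1>\zeta(\lambda)$ by Proposition \ref{prop:moments}.
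\qed

\section{Position-dependent rates: Proof of Theorem \ref{thm:nonlinear}}\label{sec:nonlinear}

In this section constants may depend on $N$. Fix symmetric weights $\psi^*_{ij}>0$. By a \emph{$\theta$-perturbation} we mean the system \eqref{eq:lin} with random, time-dependent, symmetric weights that stay within $\theta$ of $\psi^*_{ij}$ and are $\F_n$-measurable on each interval $[n,n+1)$. Let $y_i:=v_i-\bar v$, and let $Y(n)$ be the segment of $y$ on $[n-1,n]$, measured in the Hilbert norm of $H^{N\nu}$.

\begin{lemma}\label{lem:perturb}
Suppose that the system with weights $\psi_{ij}^*$ satisfies \eqref{eq:U} with a negative rate, or \eqref{eq:L} with a positive rate. Then there are an integer $m$ and $\theta>0$ such that every $\theta$-perturbation with $Y(0)\neq0$ satisfies, respectively,
\[
\E\|Y(m)\|^q\le\tfrac12\|Y(0)\|^q\qquad\text{or}\qquad\E\log\|Y(m)\|\ge\log\|Y(0)\|+1.
\]
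In both cases the increments of $\log\|Y(n)\|$ have bounded conditional second moments.
\end{lemma}

\begin{proof}
Let $\theta<\frac12\min\psi_{ij}^*$, and let $L(t)$ be the matrix $L$ built from the perturbed weights. Given $\F_n$, the vector $y(n+1)$ is Gaussian. In the Euclidean norm, its conditional second moment is
\[
\Big|y(n)-\lambda\int_n^{n+1}L(t)\widetilde y\,\d t\Big|^2+\Big(1-\frac1N\Big)\sigma^2\int_n^{n+1}|L(t)\widetilde y|^2\,\d t\asymp\|Y(n)\|^2.
\]
Together with \eqref{eq:cw} and the It\^o isometry, this proves the last assertion.

Let $\|Y(0)\|=1$, and let $Y^*$ be the unperturbed solution. In the first case, apply \eqref{eq:U} to each spatial component. In the second, iterate \eqref{eq:L} for the component with the largest initial norm. By equivalence of norms, there is $m$, independent of $Y(0)$, with $\E\|Y^*(m)\|^q\le1/4$ or $\E\log\|Y^*(m)\|\ge2$, respectively.

The It\^o isometry, applied step by step, gives $\E\|Y(m)-Y^*(m)\|^2\le C\theta^2$. This settles the first case. In the second, both $\log\|Y(m)\|$ and $\log\|Y^*(m)\|$ are bounded in $L^2$. Their difference therefore tends to zero in probability and in $L^1$ as $\theta\to0$, uniformly over data and perturbations.
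\end{proof}

\textbf{Proof of Theorem \ref{thm:nonlinear}.}
(i) Put $\psi^*_{ij}:=\psi(|x_i^*-x_j^*|)$. By \eqref{eq:limit} and Proposition \ref{prop:block}, the first case of Lemma \ref{lem:perturb} applies for large $N$. Truncate the weights in \eqref{eq:cs} to the intervals $[\psi_{ij}^*-\theta,\psi_{ij}^*+\theta]$. The truncated system is a $\theta$-perturbation. Iteration and Doob's inequality give
\[
\E\sum_{n\ge0}e^{cn}\max_{[n,n+1]}|y|^q\le C\delta^q .
\]
So $y$ decays exponentially almost surely. Since $q\le1$, the quantity $\sup|y|+\int_0^\infty|y|\,\d t$ also tends to zero in probability as $\delta\to0$. When this quantity and $\delta$ are small, the relative positions stay close to those of $x^*$. The truncation then never acts, and the truncated solution coincides with the solution of \eqref{eq:cs}.

(ii) Let $\mathcal C_N$ be the compact set of centred configurations in $\X^N$ whose empirical measure lies in $\mathcal C$. We may assume that it is nonempty. For large $N$, the weights of every $x^*\in\mathcal C_N$ satisfy \eqref{eq:L} with a positive rate. Otherwise we could extract counterexamples whose empirical measures converge to some $\rho\in\mathcal C$, contradicting \eqref{eq:limit} and Proposition \ref{prop:block}.

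Fix such an $N$. Lemma \ref{lem:perturb} assigns numbers $m$ and $\theta$ to each $x^*\in\mathcal C_N$. Choose $r>0$ so that the weights change by at most $\theta$ on the ball of radius $2r$ about $x^*$. Finitely many of the corresponding balls of radius $r$ cover $\mathcal C_N$. Let $\eta>0$ satisfy $(m+1)\eta\le r$ for each of them.

Fix an integer $n_0\ge1$. The solution of \eqref{eq:cs} has $Y(n_0)\neq0$ almost surely. Indeed, its weights are positive, so the conditional second moment in the proof of Lemma \ref{lem:perturb} is positive at every step.

Continue this solution from time $n_0$ by the following modified rule. Select the first ball of the cover that contains the current centred configuration, or the first ball of the cover if none does. Run \eqref{eq:cs} for the corresponding time $m$, with the weights truncated to within $\theta$ of those at the centre of the ball. Then repeat. By Lemma \ref{lem:perturb}, each block increases $\log\|Y\|$ by at least one in conditional mean, with bounded conditional variance. By the strong law for martingales, $\|Y\|$ is almost surely unbounded for the modified process.

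Consider the event that, for all $t\ge n_0-1$, the solution of \eqref{eq:cs} has its shape in $\mathcal C$ and satisfies $|y(t)|\le\eta$. On this event no truncation acts, so the two processes coincide and $\|Y\|$ is bounded. The event therefore has probability zero. The union over $n_0$ contains the event in (ii).
\qed

\end{document}
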